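\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{conj}{Conjecture}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Sp}{\textup{(S$^+$)}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\begin{document}
\title{Trust regions and regularizers: when is every local nonglobal minimum
the second smallest stationary value?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A local nonglobal minimum of the trust-region or $p$-regularized subproblem is
known to be the second smallest stationary value. We determine which other trust
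regions and regularizers have this property. Among compact sets, only ellipsoids
and their boundaries do. In dimension at least two, a superquadratic $C^1$
regularizer does if and only if it is the envelope of a curve of quadratics
touching it along nested ellipsoids, and its derivative along every line is first
concave and then convex. The ellipsoids need be neither concentric nor homothetic.
Up to a linear change of variables, the positively homogeneous solutions of degree
$p>2$ are exactly $(\|x\|+a^Tx)^{p-1}((p-1)\|x\|-a^Tx)$ with $\|a\|<1$.
\end{abstract}

\section{Introduction}\label{sec1}
In the trust-region subproblem (TRS), an arbitrary quadratic is minimized over a
Euclidean ball. In the $p$-regularized subproblem ($p$-RS), the ball is replaced
by a penalty $\frac{\sigma}{p}\|x\|^p$ with $p>2$. The case $p=3$ underlies the
method of Nesterov and Polyak \cite{N06}.

Both problems are nonconvex, yet their minimizers are well understood. The global
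minimizers of (TRS) were characterized in \cite{G81,M83}. In 1994, Mart\'{\i}nez
\cite{M94} found that there is room for only one further local minimizer. In 2017,
Hsia et al.\ \cite{H17} obtained the corresponding results for ($p$-RS). In 2021,
Wang, Song and Xia \cite{WSX} showed that in both problems no stationary value
lies strictly between the global minimum and the local nonglobal one. They also
gave a univariate sextic for which this fails.

Extensions have mostly kept the dependence on one fixed quadratic. Local nonglobal
minimizers under a general quadratic constraint are studied in \cite{WSX2,AZY}.
Zeng and Pong \cite{ZP} characterized the global minimizers for regularizers
$\rho(\|x\|^2)$ with $\rho$ convex. Song et al.\ \cite{SXL} showed that such
problems can have many local nonglobal minimizers, and gave a sufficient condition
for uniqueness. For the cube of a general norm, Gratton and Toint \cite{GT}
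derived necessary optimality conditions.

This paper asks the converse of the question answered in \cite{WSX}. \emph{Which
trust regions and which regularizers make every local nonglobal minimum the second
smallest stationary value, whatever the quadratic objective?} To our knowledge,
neither this question nor the converse of Mart\'{\i}nez's theorem has been
studied. We answer both for compact sets and for superquadratic $C^1$ regularizers
in dimension $n\ge2$, assuming neither convexity nor symmetry.

For sets, nothing new occurs: the ellipsoids and their boundaries are the only
solutions (Theorem \ref{thm:set}). One might then expect the regularizers to be
radial, up to an affine change of variables and an added quadratic. This is true
for powers of norms and for polynomials, but false in general. The solutions are
the ellipsoidal envelopes satisfying a condition on lines (Theorem
\ref{thm:main}), and every smooth expanding family of ellipsoids produces one.
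All of them retain the semidefinite test for global optimality and the
monotonicity of stationary values known for (TRS). We also find the homogeneous
solutions in closed form (Theorem \ref{thm:hom}). In degree three they are the
asymmetric cubic regularizers $2\|x\|^3+3\|x\|^2a^Tx-(a^Tx)^3$ with $\|a\|<1$.

Section \ref{sec2} defines the properties under study and collects the tools.
Compact sets are treated in Section \ref{sec3}, smooth regularizers in Section
\ref{sec4}, and homogeneous and polynomial regularizers in Section \ref{sec5}.
Section \ref{sec6} discusses what remains open.

\section{Preliminaries}\label{sec2}
Let $\cP$ be the space of real polynomials of degree at most two on $\R^n$, which
we call quadratics. We write $\|\cdot\|$ for the Euclidean norm, $A[h]=h^TAh$, and
$\delta_K$ for the function equal to $0$ on $K$ and $+\infty$ elsewhere. If
$F\in\cP$, $\nabla^2F\succ0$ and $\min F<0$, we say that $F$ \emph{defines} the
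ellipsoid $\{F\le0\}$ and the ellipsoidal surface $\{F=0\}$. A polynomial
vanishing on this surface is divisible by $F$. In particular, a quadratic
vanishing on it is a constant multiple of $F$.

\subsection{Three properties of the regularized subproblem}
We call $r:\R^n\to(-\infty,+\infty]$ \emph{admissible} if it is proper, lower
semicontinuous, and $r(x)/\|x\|^2\to+\infty$ as $\|x\|\to\infty$. Consider
\[
(r\text{-RS})\qquad \min_{x\in\R^n}\ \{g(x)=f(x)+r(x)\},\qquad f\in\cP .
\]
A point $x$ with $g(x)<\infty$ is \emph{stationary} if
$g(y)\ge g(x)+o(\|y-x\|)$ as $y\to x$. For (TRS) these are the KKT points, and for
$r\in C^1$ they are the critical points. Local minimizers are always required to
have finite value. The following are properties of $r$.
\begin{itemize}
\item[(S)] For every $f\in\cP$, if $x_1$ is a local nonglobal minimizer of $g$ and
$x_2$ is stationary but not a global minimizer, then $g(x_1)\le g(x_2)$.
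\item[\Sp] The same holds, with strict inequality whenever $x_2\ne x_1$.
\item[(U)] For every $f\in\cP$, $g$ has at most one local nonglobal minimizer.
\end{itemize}
Clearly \Sp{} implies (S) and (U). Each property is preserved by invertible affine
changes of variables, by positive scaling, and by adding a quadratic to $r$.

\begin{lem}[\cite{WSX}, Theorem 3.1]\label{lem:wsx}
If $K$ is the closed Euclidean unit ball, then $\delta_K$ has property \Sp.
\end{lem}

We also use John's description of the smallest enclosing ellipsoid.

\begin{lem}[\cite{J48}]\label{lem:john}
Let $K$ be a compact set with affine hull $\R^d$. After an invertible affine
change of variables, $K$ lies in the unit ball and there are unit vectors
$u_i\in K$ and weights $w_i>0$ with $\sum w_iu_i=0$ and $\sum w_iu_iu_i^T=I$. In
particular, the $u_i$ lie in no affine hyperplane.
\end{lem}

\subsection{A hereditary necessary condition}
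A \emph{well} of $g$ is a bounded open set $U$ with
$\inf_Ug<\inf_{\partial U}g$. All our necessity proofs start from the following
property of $r$.
\begin{itemize}
\item[(W)] For no $f\in\cP$ does $f+r$ have three pairwise disjoint wells.
\end{itemize}

\begin{lem}\label{lem:W}
If an admissible $r$ violates {\rm(W)}, then for some $f\in\cP$ the function $f+r$
has three local minimizers with different values. Hence each of {\rm(S)} and
{\rm(U)} implies {\rm(W)}.
\end{lem}
\begin{proof}
Let $U_1,U_2,U_3$ be disjoint wells of $g$, and put
$v_i(b)=\min\{g(x)+b^Tx:x\in\overline{U_i}\}$. For small $b$ this minimum is
attained only in $U_i$, hence at local minimizers. The functions $v_i$ are finite
and concave. At almost every $b$ all three are differentiable, and then
$\nabla v_i(b)$ is the minimizer in $U_i$. So for $i\neq j$ the closed set
$\{v_i=v_j\}$ has no interior point near $0$, and some small $b$ avoids all three
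of these sets.
\end{proof}

For $q\in\cP$ with $q\le r$, the \emph{contact set} $C(q)=\{x:q(x)=r(x)\}$ is
compact. Passing to contact sets imitates the use of top-sets in the theory of the
two-piece property and of taut sets, due to Banchoff and Kuiper; see
\cite{B70,K84}.

\begin{lem}\label{lem:her}
Let $r$ be admissible and satisfy {\rm(W)}.
\begin{itemize}
\item[\rm(i)] The restriction of $r$ to any affine subspace $V$ meeting its domain
satisfies {\rm(W)}.
\item[\rm(ii)] If $q\in\cP$, $q\le r$ and $C(q)\ne\emptyset$, then $\delta_{C(q)}$
satisfies {\rm(W)}.
\end{itemize}
\end{lem}
\begin{proof}
If lower semicontinuous functions $g_k$ increase pointwise to $g$, their minima
over any compact set converge to that of $g$. So a well of $g$ is a well of $g_k$
for large $k$. For (i), take $g_k=f+k\,{\rm dist}(\cdot,V)^2+r$, which increases
to $f+r+\delta_V$. A well in $V$, multiplied by an open ball orthogonal to $V$, is
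a well of this limit. For (ii), take $g_k=k(f/k-q+r)$, which increases to
$f+\delta_{C(q)}$.
\end{proof}

\section{On compact trust regions}\label{sec3}
We begin with subsets of a line and of a sphere.

\begin{lem}\label{lem:small}
Let $K$ be compact and let $\delta_K$ satisfy {\rm(W)}.
\begin{itemize}
\item[\rm(i)] If $K\subset\R$ has at least three points, it is an interval.
\item[\rm(ii)] If $K$ lies in the unit sphere of $\R^d$, $d\ge2$, and in no affine
hyperplane, it is the whole sphere.
\end{itemize}
\end{lem}
\begin{proof}
(i) Otherwise there are $a<b$ in $K$ with $(a,b)\cap K=\emptyset$. After a
reflection, $b<\max K$. Let $m_1=(a+b)/2$, $m_2=(b+\max K)/2$ and
$f(x)=-(x-m_2)^2$. Then $(\min K-1,m_1)$, $(m_1,m_2)$ and $(m_2,\max K+1)$ are
wells of $f+\delta_K$.

(ii) Let $\Sigma$ be the circle through three points of $K$, and suppose
$\Sigma\not\subset K$. Take a maximal open arc of $\Sigma\setminus K$, with
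endpoints $x_1,x_2$, and a third point $x_3\in K\cap\Sigma$. In the plane of
$\Sigma$, let $\ell_1$ be an affine function vanishing at $x_1,x_2$ and negative
on the arc. Let $\ell_2$ be an affine function vanishing at $x_3$ and positive on
the rest of $\Sigma$. On $K\cap\Sigma$, the quadratic $\ell_1\ell_2$ is
nonnegative and vanishes only at $x_1,x_2,x_3$. Small discs around these points
are wells, contrary to Lemma \ref{lem:her}(i).

Thus $K$ contains the circle through any three of its points. Project
stereographically from a point of $K$. The image of the rest of $K$ contains the
line through any two of its points, so it is an affine subspace of $\R^{d-1}$. If
it were a proper subspace, $K$ would lie in a hyperplane.
\end{proof}

This leads to the classification of trust regions.

\begin{thm}\label{thm:set}
For a nonempty compact set $K\subset\R^n$, the properties \Sp, {\rm(S)}, {\rm(U)}
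and {\rm(W)} of $\delta_K$ are equivalent. They hold if and only if $K$ is a
point, or an ellipsoid or an ellipsoidal surface in its affine hull.
\end{thm}
\begin{proof}
Assume (W). By Lemma \ref{lem:her}(i) we may take the affine hull to be $\R^d$.
The case $d\le1$ follows from Lemma \ref{lem:small}(i), two points being an
ellipsoidal surface in $\R$. For $d\ge2$, normalize $K$ as in Lemma
\ref{lem:john}. Then $q(x)=\|x\|^2-1$ satisfies $q\le\delta_K$, and $C(q)$ lies in
no hyperplane. By Lemmas \ref{lem:her}(ii) and \ref{lem:small}(ii), $K$ contains
the unit sphere. If $K$ also contains an interior point of the ball, every line
through that point meets $K$ in at least three points, hence in a segment. Then
$K$ is the ball.

By Lemmas \ref{lem:wsx} and \ref{lem:W}, it remains to prove \Sp{} for the sphere.
Replace $f$ by $f-k(\|x\|^2-1)$, with $k$ so large that the radial derivative is
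negative on the sphere. Local minimizers and stationary points on the sphere are
then local minimizers and stationary points on the ball, and nonglobal points
remain nonglobal. So Lemma \ref{lem:wsx} applies.
\end{proof}

\begin{cor}
On every convex body other than an ellipsoid, some quadratic has three local
minimizers with different values.
\end{cor}

\section{On smooth regularizers}\label{sec4}
From now on $n\ge2$. The classification involves two conditions.

\begin{defn}
A function $r:\R^n\to\R$ is an \emph{ellipsoidal envelope} if $r=\sup_{t>0}q_t$
for a $C^1$ curve $(q_t)_{t>0}$ in $\cP$ whose derivatives $F_t=\partial_tq_t$
define ellipsoids $B_t$ with
\[
B_u\subset\inte B_t\quad(u<t),\qquad \bigcup_{t>0}B_t=\R^n .
\]
We put $E_t=\partial B_t$ and $\tau(x)=\inf\{t>0:x\in B_t\}$, and call
$Z=\bigcap_tB_t$ the \emph{core}.
\end{defn}

The number $F_t(x)$ has the sign of $\tau(x)-t$. Hence $\tau$ is continuous,
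$E_t=\{\tau=t\}$, $Z=\{\tau=0\}$, and
\begin{equation}\label{uni}
t\mapsto q_t(x)\ \text{ strictly increases for } t\le\tau(x)
\text{ and strictly decreases for } t\ge\tau(x).
\end{equation}
Therefore $C(q_t)=E_t$, and $r=\lim_{t\downarrow0}q_t$ on $Z$. The number
$\tau(x)$ will play the role of the Lagrange multiplier.

\begin{defn}
A function $r\in C^1$ satisfies the \emph{line condition} if for every $x$ and
$h\neq0$ there is an $s_0\in\R$ such that the derivative of $\varphi(s)=r(x+sh)$
is concave on $(-\infty,s_0]$ and convex on $[s_0,\infty)$. We call any such $s_0$
a \emph{turning point}.
\end{defn}

For $r\in C^3$ this says that $\varphi'''\le0$ before $s_0$ and $\varphi'''\ge0$
after it. Adding a quadratic to $r$ does not change the turning points.

\subsection{Necessary conditions}
We first produce many quadratic minorants with large contact sets. For
$(m,s)\in\Pi:=\R^n\times(0,\infty)$, define a linear functional on $\cP$ by
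\[
\Lambda_{m,s}(q)=q(m)+\frac s2\tr\nabla^2q .
\]
It is the expectation of $q$ under any distribution with mean $m$ and covariance
$sI$. The separation argument below is the usual duality for moment problems
\cite{K68}.

\begin{lem}\label{lem:mom}
Let $r$ be admissible and real-valued, and satisfy {\rm(W)}. Then $\Lambda_{m,s}$
attains its maximum over $\{q\in\cP:q\le r\}$, and the maximizers stay bounded as
$(m,s)$ ranges over a compact subset of $\Pi$. For each maximizer $q$, the
functional $\Lambda_{m,s}$ is a convex combination of evaluations at points of
$C(q)$, and $C(q)$ is an ellipsoid or an ellipsoidal surface in $\R^n$.
\end{lem}
\begin{proof}
The constant $\min r$ is feasible. Suppose that $(m_k,s_k)\to(m,s)\in\Pi$,
$q_k\le r$ and $\Lambda_{m_k,s_k}(q_k)\ge\min r$. If $(q_k)$ were unbounded,
normalizing it would give a limit point $P\ne0$ with $P\le0$ and
$\Lambda_{m,s}(P)\ge0$. Since $P(m)\le0$ and $\nabla^2P\preceq0$, both would
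vanish, which forces $P=0$. This proves existence and boundedness.

Let $q$ be a maximizer. If $\Lambda_{m,s}$ were not in the compact convex hull of
the evaluations on $C(q)$, separation and subtraction of a constant would give
$P\in\cP$ with $P<0$ on $C(q)$ and $\Lambda_{m,s}(P)>0$. We have $r-q\ge|P|$
outside a large ball, and $r-q$ is bounded away from zero on the part of the ball
where $P\ge0$. Hence $q+\varepsilon P\le r$ for small $\varepsilon>0$,
contradicting maximality.

Since $\Lambda_{m,s}(\ell^2)>0$ for every nonconstant affine $\ell$, the set
$C(q)$ lies in no hyperplane. Now apply Lemma \ref{lem:her}(ii) and Theorem
\ref{thm:set}.
\end{proof}

These minorants depend on $n+1$ parameters, but they form a single curve.

\begin{lem}\label{lem:env}
An admissible $r\in C^1$ satisfying {\rm(W)} is an ellipsoidal envelope.
\end{lem}
\begin{proof}
Let $\Gamma$ be the set of all maximizers in Lemma \ref{lem:mom}, for all
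$(m,s)\in\Pi$. For $q\in\Gamma$, let $B(q)$ be the convex hull of $C(q)$, let
$E(q)=\partial B(q)$, and let $F_q$ define $B(q)$ with $\tr\nabla^2F_q=1$. Call
$q$ \emph{hollow} if $C(q)=E(q)$, and \emph{solid} if $C(q)=B(q)$.

\emph{Step 1: different members of $\Gamma$ have disjoint contact sets.}
Suppose $x\in C(q)\cap C(q')$. As $r$ is differentiable, $P=q'-q$ vanishes with
its gradient at $x$, so $P(y)$ is a quadratic form in $y-x$. We have $P\le0$ on
$E(q)$, and a dense set of lines through $x$ meet $E(q)$ at a point other than
$x$. Thus $P\le0$ everywhere. By symmetry $P\ge0$, so $q=q'$.

If $q$ and $q'$ both maximize $\Lambda_{m,s}$, then $q-q'\ge0$ on $C(q)$ and
$\Lambda_{m,s}(q-q')=0$, so their contact sets meet. Hence the maximizer is
unique, and we denote it by $q_{m,s}$.

Ellipsoidal surfaces are connected because $n\ge2$. So for $q\ne q'$ in $\Gamma$,
either $B(q)$ and $B(q')$ are disjoint, or one lies in the interior of the other.
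In the latter case the outer one belongs to a hollow member. Consequently, for
$q\in\Gamma$, the set $C(q_{m,s})$ is either contained in $B(q)$ or disjoint from
it. By Lemma \ref{lem:mom},
\begin{equation}\label{cap}
B(q_{m,s})\subset B(q)\iff\Lambda_{m,s}(F_q)=F_q(m)+\frac s2\le0 .
\end{equation}
In particular $F_{q_{m,s}}(m)\le-s/2$, and $B(q_{m,s})$ is nondecreasing in $s$.

\emph{Step 2: $q_{m,s}$ and $F_{q_{m,s}}$ are continuous on $\Pi$.}
Let $(m_k,s_k)\to(m,s)$, and write $q_k$ and $q$ for the maximizers. The sequence
$(q_k)$ is bounded and its limit points maximize $\Lambda_{m,s}$, so $q_k\to q$.
By the growth of $r$, all $C(q_k)$ lie in one ball, of radius $R$ say. Write
\[
F_{q_k}(x)=\tfrac12H_k[x-z_k]-\rho_k .
\]
Then $(z_k)$ is bounded, $\tr H_k=1$, $\rho_k\ge s_k/2$ and
$H_k\succeq 2\rho_kR^{-2}I$. So $(F_{q_k})$ is bounded, and each limit point $F$
defines an ellipsoid. The surface $\{F=0\}$ is a limit of surfaces $E(q_k)$, so it
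lies in $C(q)$. If $q$ is solid, every $E(q_k)$ misses $\inte B(q)$ by Step 1.
Thus $\{F=0\}\subset E(q)$ whether $q$ is solid or hollow, and $F=F_q$.

\emph{Step 3: $\Gamma$ is a $C^1$ curve.}
Fix $q\in\Gamma$. The pairs $(m,s)$ for which $B(q_{m,s})$ and $B(q)$ are disjoint
form an open set. So do those for which their interiors meet. These two sets
partition the connected set $\Pi$, and the second is nonempty. Hence any two of
the ellipsoids are nested.

Let $B(q)\subset\inte B(q')$. Then $P=q'-q$ is negative on $E(q)$ and positive on
$E(q')$. On each line through $\inte B(q)$ it takes the signs $+,-,-,+$.
Therefore
\begin{equation}\label{diff}
\nabla^2P\succ0,\qquad P<0\ \text{ on } B(q),\qquad P>0\ \text{ outside } B(q').
\end{equation}
So $t=\tr\nabla^2q$ is injective on $\Gamma$ and increases with the ellipsoid. By
Step 2 its range $J$ is an interval, and by \eqref{cap} it has no largest element.
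We index the members of $\Gamma$ by $t\in J$ and write $q_t,F_t,B_t$.

Each compact subinterval of $J$ is covered by the image of a segment of $\Pi$. The
corresponding pairs $(q,F_q)$ form a compact set on which $t$ is continuous and
injective. Hence $q_t$ and $F_t$ are continuous in $t$.

Consider $(q_u-q_t)/(u-t)$ as $u\to t$. By \eqref{diff}, these quadratics have
positive definite Hessians of trace one and define ellipsoids lying in a fixed
ball. They are therefore bounded. Any limit point is nonpositive on $\inte B_t$
and nonnegative outside $B_t$. It thus vanishes on $\partial B_t$ and equals
$F_t$. This proves $\partial_tq_t=F_t$.

\emph{Step 4: $r=\sup q_t$, and the $B_t$ cover $\R^n$.}
Given $m$ and $\varepsilon>0$, we have $r(m)-\varepsilon-k\|x-m\|^2\le r(x)$ for
all $x$ once $k$ is large. For $s\le1$ it follows that
\[
r(m)-\varepsilon-nks\le\Lambda_{m,s}(q_{m,s})
\le q_{m,s}(m)+\frac s2\tr\nabla^2q_{m,1}.
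\]
Letting $s\to0$ and then $\varepsilon\to0$ gives $r(m)=\sup_{t\in J}q_t(m)$.

Suppose that $x$ lies in no $B_t$, and fix $m$. For each $s\ge1$ the segment
$[m,x]$ meets $E(q_{m,s})$ at a point $y_s$. There $q_{m,s}$ has the same value
and gradient as $r$, and these are bounded in $s$. Its Hessian is bounded below by
$\nabla^2q_{m,1}$, and bounded above because $q_{m,s}\le r$ on the unit ball
around $y_s$. So the $q_{m,s}$ are bounded and their contact sets lie in one ball.
This contradicts $\Lambda_{m,s}(\|\cdot-m\|^2)=ns\to\infty$.

Finally, delete the least element of $J$ if there is one, which does not change
the supremum, and reparametrize by an increasing diffeomorphism onto $(0,\infty)$.
\end{proof}

\begin{lem}\label{lem:line}
An admissible $r\in C^1$ satisfying {\rm(W)} satisfies the line condition.
\end{lem}
\begin{proof}
By Lemma \ref{lem:her}(i), $\varphi(s)=r(x+sh)$ satisfies (W). So for no affine
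$\ell$ does $\varphi'-\ell$ take the signs $+,-,+,-$ at points $y_1<y_2<y_3<y_4$.
Otherwise $(-R,y_1)$, $(y_2,y_3)$ and $(y_4,R)$ would be wells of
$\varphi-\int\ell$ for large $R$.

Call a triple of points positive or negative according to the sign of the second
divided difference of $\varphi'$ on it. We claim that no positive triple lies to
the left of a negative one. Otherwise there are $s_1<\dots<s_6$ with $D_1>0>D_4$,
where $D_i$ is the divided difference on $s_i,s_{i+1},s_{i+2}$. Choose $i<j$ with
$D_i>0>D_j$ and $D_k=0$ for $i<k<j$. Then $\varphi'$ agrees with an affine $\ell$
at $s_{i+1},\dots,s_{j+1}$, and $\varphi'-\ell$ is positive at $s_i$ and negative
at $s_{j+2}$. A small change of $\ell$ gives the forbidden signs at
$s_i,s_{i+1},s_{j+1},s_{j+2}$.

Since $\varphi$ grows faster than any quadratic in both directions, $\varphi'$ is
neither convex nor concave on $\R$. So a negative triple exists, and $\varphi'$ is
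concave to its left. Hence
$s_0=\sup\{s:\varphi'\text{ is concave on }(-\infty,s]\}$ is finite. For each
$s>s_0$ there is a positive triple in $(-\infty,s]$, so $\varphi'$ is convex on
$(s,\infty)$. By continuity, $s_0$ is a turning point.
\end{proof}

\subsection{Critical points for an ellipsoidal envelope}
In the next three lemmas, $r\in C^1$ is an admissible ellipsoidal envelope
satisfying the line condition. Fix $f\in\cP$ and put
\[
L_t=f+q_t,\qquad A_t=\nabla^2L_t .
\]
Then $A_u\prec A_t$ for $u<t$. A point $x\in E_t$ is critical for $g$ if and only
if $\nabla L_t(x)=0$, and in that case
\begin{equation}\label{lag}
g(y)\ge L_t(y)=g(x)+\tfrac12A_t[y-x],\quad
\text{with equality if and only if } y\in E_t .
\end{equation}

\begin{lem}\label{lem:glob}
\begin{itemize}
\item[\rm(i)] A critical point $x\in E_t$ is a global minimizer if and only if
$A_t\succeq0$.
\item[\rm(ii)] If a line meets $B_t$ in the parameter interval $[u,v]$ with $u<v$,
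then all its turning points lie in $(u,v)$.
\end{itemize}
\end{lem}
\begin{proof}
Part (i) follows from \eqref{lag}, since every nontangent line through $x$ meets
$E_t$ again. For (ii), the restriction of $r-q_t$ to the line is nonnegative and
vanishes exactly at $u$ and $v$. Its derivative vanishes at $u$ and $v$ and takes
both signs in between, so it is neither convex nor concave on $[u,v]$.
\end{proof}

The following monotonicity property extends \cite[Lemma 4.1]{WSX}.

\begin{lem}\label{lem:mono}
Let $x_1\ne x_2$ be critical points of $g$. If $\tau(x_1)=\tau(x_2)$, then
$g(x_1)=g(x_2)$. If $\tau(x_1)<\tau(x_2)$, then $g(x_2)\le g(x_1)$, with equality
only if $g$ is constant on $[x_1,x_2]$.
\end{lem}
\begin{proof}
If $\tau(x_1)=\tau(x_2)=t>0$, both points are critical for the quadratic $L_t$, so
their values agree. If both lie in the convex set $Z$, then on $[x_1,x_2]$ the
function $g$ is a pointwise limit of quadratics. It is therefore a quadratic with
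zero derivative at both ends, hence constant.

Let $\tau(x_1)<\tau(x_2)=t$. Denote by $\chi$ and $\ell$ the restrictions of $g$
and $L_t$ to the line through the two points. Parametrize it so that $B_t$
corresponds to $[u,v]$, $x_2$ to $v$, and $x_1$ to $s_1\in(u,v)$. If
$\ell''\ge0$, then $\chi(s_1)>\ell(s_1)\ge\ell(v)=\chi(v)$. If $\ell''<0$, then
\[
\chi'(u)=\ell'(u)>0=\chi'(s_1)=\chi'(v).
\]
Let $s_0\in(u,v)$ be a turning point. If $s_0\le s_1$, convexity gives $\chi'\le0$
on $[s_1,v]$. If $s_0>s_1$, concavity gives $\chi'\le0$ on $[s_1,s_0]$, and
convexity then gives it on $[s_0,v]$. In both cases $\chi$ is nonincreasing on
$[s_1,v]$.
\end{proof}

\begin{lem}\label{lem:half}
Let $x_1$ be a local minimizer of $g$. If $x_1\in Z$, it is a global minimizer. If
$x_1\in E_t$ and $\nu=\nabla F_t(x_1)$, then $A_t\succeq0$ on $\nu^\perp$, and
$x_1$ minimizes $g$ over the half-space $\{x:\nu^T(x-x_1)\ge0\}$.
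\end{lem}
\begin{proof}
Put $\chi(s)=g(x_1+sh)$. If this line has a turning point $s_0\le0$, then
$\chi\ge\chi(0)$ on $[0,\infty)$. Indeed, $\chi'$ is convex there and vanishes at
$0$, so $\chi'(s)<0$ would imply $\chi'<0$ on $(0,s]$, against local minimality.

Let $x_1\in Z$. If the line meets $Z$ only at $x_1$, its turning point is $0$ by
Lemma \ref{lem:glob}(ii), and the observation applies. Otherwise the line meets
$Z$ in a segment. As $t\downarrow0$, the quadratics $L_t$ converge on this
segment, hence on the whole line, to a quadratic $\ell\le\chi$ that equals $\chi$
on the segment. Then $\ell'(0)=0$, and local minimality gives $\ell''\ge0$. So
$\chi\ge\chi(0)$ again.

Let $x_1\in E_t$. Applying \eqref{lag} along curves in $E_t$ through $x_1$ gives
$A_t\succeq0$ on $\nu^\perp$. If $\nu^Th>0$, the line meets $B_t$ in an interval
$[u,0]$ with $u<0$. Its turning points are then negative, and the observation
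applies. Continuity extends the conclusion to the closed half-space.
\end{proof}

\subsection{The classification}
We can now prove the main theorem of the paper.

\begin{thm}\label{thm:main}
Let $n\ge2$ and let $r\in C^1(\R^n)$ be admissible. Then {\rm(S)} and {\rm(W)} are
equivalent. They hold if and only if $r$ is an ellipsoidal envelope satisfying the
line condition.
\end{thm}
\begin{proof}
By Lemmas \ref{lem:W}, \ref{lem:env} and \ref{lem:line}, it suffices to deduce (S)
from the two conditions. Let $x_1$ be a local nonglobal minimizer, and let $x_2$
be a critical point with $g(x_2)<g(x_1)$. We must show that $x_2$ is a global
minimizer.

Put $t_i=\tau(x_i)$. Lemmas \ref{lem:half} and \ref{lem:mono} give $0<t_1<t_2$.
Let
\[
\nu_i=\nabla F_{t_i}(x_i),\qquad \eta(x)=\nu_1^T(x-x_1),\qquad
s_2=\eta(x_2),\qquad A=A_{t_2}.
\]
By Lemma \ref{lem:half}, $s_2<0$, and $A_t\succ0$ on $\nu_1^\perp$ for all
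$t>t_1$. So there is a vector $d$ with $\nu_1^Td=1$ and $w^TAd=0$ for all
$w\in\nu_1^\perp$. The point $z(s)=x_2+(s-s_2)d$ minimizes $L_{t_2}$ over the
hyperplane $\{\eta=s\}$.

\emph{Step 1: $z(s)\in\inte B_{t_2}$ for $s_2<s\le0$, and $\nu_2^Td<0$.}
By convexity it suffices to show that $\tau(z(0))<t_2$. Otherwise \eqref{uni},
\eqref{lag} and Lemma \ref{lem:half} give
\[
L_{t_2}(z(0))>L_{t_1}(z(0))\ge g(x_1)>L_{t_2}(x_1).
\]
This is impossible, as $\eta(x_1)=0$.

\emph{Step 2: $x_2$ minimizes $g$ over $\{\eta\ge s_2\}$.}
Otherwise a minimizer $x_3$ over this half-space has $g(x_3)<g(x_2)$. We have
$g\ge L_{t_2}\ge g(x_2)$ on $\{\eta=s_2\}$, and $g\ge g(x_1)$ on $\{\eta\ge0\}$.
So $s_3=\eta(x_3)$ lies in $(s_2,0)$ and $x_3$ is critical. By Lemma
\ref{lem:mono}, $t_3=\tau(x_3)>t_2$. Hence $x_3$ minimizes $L_{t_3}$ over
$\{\eta=s_3\}$. But Step 1 and \eqref{uni} give
\[
L_{t_3}(z(s_3))<L_{t_2}(z(s_3))\le L_{t_2}(x_3)<L_{t_3}(x_3).
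\]

\emph{Step 3: $A\succeq0$ on $\nu_2^\perp$.}
This is clear if $\nu_2$ is parallel to $\nu_1$. Otherwise take $h\in\nu_2^\perp$
with $\nu_1^Th>0$. A curve in $E_{t_2}$ leaving $x_2$ with velocity $h$ initially
stays in $\{\eta\ge s_2\}$. So $A[h]\ge0$ by Step 2 and \eqref{lag}. Symmetry and
continuity extend this to all of $\nu_2^\perp$.

\emph{Step 4: $x_2$ is a global minimizer.}
Suppose $g(y)<g(x_2)$, and put $h=x_2-y$. By \eqref{lag} and Step 2, $h$ belongs
to
\[
N=\{v:A[v]<0,\ \nu_1^Tv>0\}
=\{\lambda d+w:\ \lambda>0,\ w\in\nu_1^\perp,\ A[w]<-\lambda^2A[d]\}.
\]
Thus $A[d]<0$, and $N$ is a convex cone containing $d$. By Step 3 it misses
$\nu_2^\perp$, so Step 1 gives $\nu_2^Th<0$. The line $x_2+sh$ therefore meets
$B_{t_2}$ in a nondegenerate interval starting at $s=0$, and has a turning point
$s_0>0$.

Let $\chi(s)=g(x_2+sh)$. Since $\chi(-1)<\chi(0)$, the derivative $\chi'$ is
positive somewhere in $(-1,0)$. It is concave on $(-\infty,s_0]$ and vanishes at
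$0$, so it is negative on $(0,s_0]$. As $\nu_1^Th>0$, this contradicts Step 2.
\end{proof}

The converse of the uniqueness theorems of \cite{M94,H17} needs one more
condition.

\begin{cor}\label{cor:U}
For $r$ as in Theorem \ref{thm:main}, {\rm(U)} and \Sp{} are equivalent. They hold
if and only if $r$ is an ellipsoidal envelope, satisfies the line condition, and
agrees with a quadratic on no nondegenerate segment disjoint from the core.
\end{cor}
\begin{proof}
Assume the three conditions. Then (S) holds. Suppose that a local nonglobal
minimizer $x_1$ and a critical point $x_2\ne x_1$ have the same value. Since
$x_1\notin Z$ and $Z$ is closed, $g$ is not constant on $[x_1,x_2]$. So both
points lie on the same $E_t$, by Lemma \ref{lem:mono}. Then $x_2-x_1$ lies in the
kernel of $A_t$ and is not tangent to $E_t$ at $x_1$. Lemma \ref{lem:half} gives
$A_t\succeq0$, so $x_1$ is global. This contradiction proves \Sp, and hence (U).

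Assume (U). The first two conditions hold by Lemma \ref{lem:W} and Theorem
\ref{thm:main}. Suppose that $r$ is quadratic on a segment
$\{x+sh:0\le s\le\varepsilon\}$ outside $Z$. A line is tangent to at most one
$E_t$. After shortening and possibly reversing the segment, we may therefore
assume $h^T\nabla F_{\tau(x)}(x)>0$. This inequality persists for $(x',h')$ near
$(x,h)$. By Lemma \ref{lem:glob}(ii), $s\mapsto r(x'+sh')$ then has a convex
derivative on $[0,\varepsilon]$. So each of its third divided differences on that
interval is nonnegative, and is zero for $(x',h')=(x,h)$.

Differentiating in $x'$ and in $h'$ shows that the third divided differences of
$\nabla r(x+sh)$ and of $s\nabla r(x+sh)$ vanish. Both are thus of degree at most
two in $s$, so $\nabla r$ is affine on the segment. Choose $f\in\cP$ with
$\nabla f=-\nabla r$ on the segment. Add to $f$ a multiple of the squared distance
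to the line, so large that $A_{\tau(x)}\succ0$ on $h^\perp$. All points of the
segment are critical, have the same value, and have $\tau\ge\tau(x)$. By
\eqref{lag}, those in its relative interior are local minimizers. For such a point
on $E_t$, the strict inequality in \eqref{lag} along the segment gives $A_t[h]<0$.
So none of them is global, contrary to (U).
\end{proof}

The next corollary shows that the centers, axes and shapes of the ellipsoids may
vary freely.

\begin{cor}\label{cor:any}
Let $(G_t)_{t\ge0}$ be a $C^\infty$ curve in $\cP$ defining ellipsoids that cover
$\R^n$, with $\partial_tG_t<0$ on $\{G_t=0\}$. Then there is a smooth weight $w>0$
such that
\[
r(x)=\int_0^\infty w(t)\max\{G_t(x),0\}\,dt
\]
is an admissible $C^1$ function with property \Sp.
\end{cor}
\begin{proof}
The sign condition makes the ellipsoids strictly nested. So $r$ is the ellipsoidal
envelope of $q_t=\int_0^tw(u)G_u\,du$. It vanishes on $Z=\{G_0\le0\}$ and has the
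continuous gradient $\nabla q_{\tau(x)}(x)$. On $\R^n\setminus\inte Z$, the
functions $\tau$ and $\kappa(x)=-\partial_tG_t(x)|_{t=\tau(x)}>0$ are smooth and
independent of $w$.

Let primes denote derivatives along the line $x+sh$. Differentiating
$G_{\tau(x)}(x)=0$ gives $h^T\nabla G_\tau=\kappa\tau'$. Where $\tau'=0$, a second
differentiation gives $\kappa\tau''=\nabla^2G_\tau[h]$. Outside $Z$, the function
$\varphi(s)=r(x+sh)$ satisfies
\begin{align*}
\varphi''&=\nabla^2q_\tau[h]+w(\tau)\kappa\tau'^2>0,\\
\varphi'''&=w(\tau)\,\tau'\Big(\nabla^2G_\tau[h]+\kappa'\tau'+2\kappa\tau''
+\frac{\dot w(\tau)}{w(\tau)}\kappa\tau'^2\Big),
\end{align*}
where $\dot w=dw/dt$. The first three terms in the parentheses do not involve $w$,
and their sum is $3\nabla^2G_\tau[h]>0$ where $\tau'=0$. By compactness, for each
integer $k\ge1$ there is a $c_k$ such that the whole sum is positive whenever
$\tau\le k$, $\|h\|=1$ and $\dot w(\tau)/w(\tau)\ge c_k$.

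Choose $w$ with $\dot w/w\ge c_k$ on $[k-1,k]$ for every $k$, and so large that
the least eigenvalue of $\nabla^2q_t$ tends to infinity. Then $r$ is admissible.
Along a line, $\tau$ is quasiconvex, and $\tau'$ has at most one zero outside $Z$.
So $\varphi''$ strictly decreases and then strictly increases, except that it is
zero on the interior of a segment lying in $Z$. Corollary \ref{cor:U} applies.
\end{proof}

\section{On homogeneous and polynomial regularizers}\label{sec5}
For $p>2$ and $\|a\|<1$, write $\alpha=\|x\|$ and $\beta=a^Tx$, and define
\[
r_{p,a}(x)=(\alpha+\beta)^{p-1}\big((p-1)\alpha-\beta\big).
\]
The factor $\alpha+\beta$ is the asymmetric norm of Randers \cite{R41}, and $a=0$
gives the regularizer of ($p$-RS). We first show that these functions are
solutions.

\begin{lem}\label{lem:rpa}
The function $r_{p,a}$ has property \Sp.
\end{lem}
\begin{proof}
It is admissible and $C^1$. Put
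\begin{equation}\label{qt}
q_t(x)=\frac{t^{p-2}}{p-2}(\alpha^2-\beta^2)+\frac{2t^{p-1}}{p-1}\beta-\frac{t^p}{p}.
\end{equation}
Then
\[
F_t=t^{p-3}\big(\alpha^2-(t-\beta)^2\big)=t^{p-3}(\alpha+\beta-t)(\alpha-\beta+t).
\]
So $(q_t)$ gives an ellipsoidal envelope with $\tau=\alpha+\beta$ and $Z=\{0\}$.
Substituting $t=\tau$ yields
\begin{equation}\label{sup}
\sup_{t>0}q_t=\frac{2}{p(p-1)(p-2)}\,r_{p,a}.
\end{equation}

Let $\varphi$ be the restriction of \eqref{sup} to a line with unit direction $h$.
If the line passes through the origin, $\varphi$ is a positive multiple of $|s|^p$
on each side of it, and the conditions of Corollary \ref{cor:U} hold on this line.
Otherwise put $b=a^Th$ and $\gamma=x^Th/\alpha$. Then $|b|,|\gamma|<1$,
$\tau'=\gamma+b$ and $\tau''=(1-\gamma^2)/\alpha>0$. Differentiating
$\varphi'=h^T\nabla q_\tau$ gives
\begin{align*}
\varphi''&=\frac{2\tau^{p-2}}{p-2}(1-b^2)+2\tau^{p-3}\alpha\tau'^2,\\
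\varphi'''&=2\tau^{p-3}\tau'\,\Theta,\qquad
\Theta=3-b^2-\gamma^2+b\gamma+(p-3)\frac{\alpha}{\tau}(\gamma+b)^2 .
\end{align*}
Let $\omega=\sqrt{(1-b^2)(1-\gamma^2)}$. The Cauchy--Schwarz inequality on
$h^\perp$ gives $\tau/\alpha=1+a^Tx/\alpha\ge1+b\gamma-\omega$. Since
$(\gamma+b)^2=(1+b\gamma)^2-\omega^2$, we obtain
\[
\frac\alpha\tau(\gamma+b)^2\le1+b\gamma+\omega\le2+b\gamma-\frac{b^2+\gamma^2}{2}.
\]
As $p-3>-1$, it follows that $\Theta\ge1-(b^2+\gamma^2)/2>0$. So $\varphi'''$ has
the sign of $\tau'$, which passes from negative to positive at a single point.
Corollary \ref{cor:U} applies.
\end{proof}

There are no other homogeneous solutions, even among nonsmooth functions.

\begin{thm}\label{thm:hom}
Let $n\ge2$ and $p>2$. Let $r:\R^n\to\R$ be continuous and positive off the
origin, with $r(\lambda x)=\lambda^pr(x)$ for $\lambda>0$. Then \Sp, {\rm(S)},
{\rm(U)} and {\rm(W)} are equivalent. They hold if and only if $r(x)=r_{p,a}(Mx)$
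for an invertible matrix $M$ and a vector $a$ with $\|a\|<1$.
\end{thm}
\begin{proof}
By Lemmas \ref{lem:W} and \ref{lem:rpa}, it suffices to derive the formula from
(W). Take any maximizer $q$ from Lemma \ref{lem:mom}, with homogeneous parts
$q^{(2)},q^{(1)},q^{(0)}$. By homogeneity, $q_t(x):=t^pq(x/t)\le r(x)$, with
equality if $x/t\in C(q)$. So for $x\in C(q)$ the function $t\mapsto q_t(x)$ is
maximal at $t=1$, and
\[
F:=\partial_tq_t|_{t=1}=(p-2)q^{(2)}+(p-1)q^{(1)}+pq^{(0)}
\]
vanishes on $C(q)$. Since $r>0$ off the origin, $q\ne0$, and hence $F\ne0$.
Therefore $C(q)$ is an ellipsoidal surface, defined by $F$ or by $-F$.

Suppose that $x\ne0$ and $x/t_1$ both lie in $C(q)$, with $0<t_1\ne1$. Then
$t\mapsto q_t(x)$ is maximal at $1$ and at $t_1$, so its derivative
$t^{p-1}F(x/t)$ has a third zero between them. This is impossible, since a line
meets $C(q)$ at most twice. Thus each open ray from the origin meets $C(q)$ at
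most once, and the origin is not exterior to the ellipsoid.

The origin is not on $C(q)$ either. Otherwise $q^{(0)}=0$, and
$q\le r=o(\|x\|)$ near the origin would give $q^{(1)}=0$. Then $F$ would be a
definite quadratic form, with only one zero. So the origin is an interior point,
and $F(0)=pq(0)<0$. We can therefore write
\[
F(x)=k\big(x^THx+2a^Tx-1\big),\qquad k>0,\quad H\succ0 .
\]
Choose linear coordinates in which $H+aa^T=I$. Then $\|a\|<1$, and $q_t$ is $k$
times \eqref{qt}. For $x\ne0$ and $t=\alpha+\beta$ we have $x/t\in C(q)$, so
$r(x)=q_t(x)$. By \eqref{sup}, $r$ is a positive multiple of $r_{p,a}$, and a
dilation absorbs the factor.
\end{proof}

If $a\neq0$, then $r_{p,a}$ is not even, because $(1+z)^{p-1}(p-1-z)$ has
derivative $p(p-2)\ne0$ at $z=0$. This gives the following result.

\begin{cor}
Let $p>2$. If a norm on $\R^n$ is not induced by an inner product, then the sum of
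its $p$-th power and a suitable quadratic has three local minimizers with
different values.
\end{cor}

\begin{rem}
For $p=3$, consider
\[
\min_x\ \tfrac12x^TQx+c^Tx+\tfrac13\|x\|^3+\tfrac12\|x\|^2a^Tx-\tfrac16(a^Tx)^3,
\qquad\|a\|<1 .
\]
The regularizer is $r_{3,a}/6$. By Lemma \ref{lem:glob}(i), a point $x\neq0$ is a
global minimizer if and only if $t=\|x\|+a^Tx$ satisfies
\[
\big(Q+t(I-aa^T)\big)x=-c-\tfrac12t^2a,\qquad Q+t(I-aa^T)\succeq0 .
\]
For $a=0$ this is the familiar condition for the Nesterov--Polyak subproblem.
\end{rem}

For polynomials, Theorem \ref{thm:main} forces radial symmetry.

\begin{cor}\label{cor:poly}
Let $n\ge2$, and let $r$ be an admissible polynomial with property {\rm(S)} or
{\rm(U)}. Then $r=q+\pi(F)$, where $q,F\in\cP$, $\nabla^2F\succ0$, and $\pi$ is a
univariate polynomial. In particular, for a cubic form $T$ and $\sigma>0$, the
function $T(x)+\sigma\|x\|^4$ has either property if and only if
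$T(x)=\|x\|^2a^Tx$ for some $a\in\R^n$.
\end{cor}
\begin{proof}
By Lemma \ref{lem:W} and Theorem \ref{thm:main}, $r$ is an ellipsoidal envelope.
Choose affine coordinates in which $E_1$ is the unit sphere. The polynomial
$r-q_t$ and its partial derivatives vanish on $E_t$, so they are divisible by
$F_t$. Let $t\ne1$. At a common complex zero of $F_t$ and $F_1$, the quadratic
$(q_t-q_1)/(t-1)$ would therefore vanish together with its gradient. But its
Hessian is positive definite, so its only complex critical point is its real
minimizer, where it is negative by \eqref{uni}. Hence $F_t$ and $F_1$ have no
common complex zero.

For orthonormal $e_1,e_2$, it follows that $F_t(e_1\cos\theta+e_2\sin\theta)$ is a
Laurent polynomial in $\exp(i\theta)$ with no zero for $\theta\in\mathbb C$. It is
thus a monomial. Being real for real $\theta$, it is constant. So $F_t$ is
constant on $E_1$ and lies in the span of $F_1$ and $1$. By integration, so does
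$q_t-q_1$. Hence $r-q_1=\sup_t(q_t-q_1)$ is a radial polynomial, that is, a
polynomial in $F_1$.

For $r=T+\sigma\|x\|^4$, the polynomial $\pi$ has degree two. The quartic terms
show that the quadratic part of $F$ is a multiple of $\|x\|^2$, and the cubic
terms then give the form of $T$. Conversely, $\|x\|^2a^Tx+\sigma\|x\|^4$ differs
from $\sigma\|x+a/(4\sigma)\|^4$ by a quadratic, so it has \Sp{} by Lemma
\ref{lem:rpa}.
\end{proof}

\section{Conclusion and discussions}\label{sec6}
We have classified the compact sets and the superquadratic $C^1$ regularizers for
which every local nonglobal minimum is the second smallest stationary value. For
sets, the property singles out the ellipsoids and their boundaries. For
regularizers, it forces a one-parameter Lagrangian $L_t$ like that of (TRS), but
it does not force symmetry. In both classes, uniqueness of the local nonglobal
minimizer for all quadratics implies the ordering found in \cite{WSX}.

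Our results have two limits. First, (S) concerns every local nonglobal minimizer.
The conjecture at the end of \cite{WSX} concerns only the lowest one, and we have
not classified the sets with that weaker property. Second, differentiability is
used in Lemma \ref{lem:env} to make the contact sets disjoint, and this fails
without it. For example, if $r(x)=\max\{\|x\|^2-1,0\}+(\|x\|^2-1)^2$, then all the
quadratics $t(\|x\|^2-1)$ with $0\le t\le1$ touch $r$ along the same sphere. A
classification of all admissible functions would have to allow the surfaces $E_t$
to meet. We expect that the equivalence common to Theorems \ref{thm:set},
\ref{thm:main} and \ref{thm:hom} survives.

\begin{conj}
Properties {\rm(S)} and {\rm(W)} are equivalent for every admissible function.
\end{conj}

\end{document}
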